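\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\leb}{\mathfrak L}
\newcommand{\cinf}{\mathfrak c_\infty}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\va}{\mathsf a}
\newcommand{\vb}{\mathsf b}
\newcommand{\vc}{\mathsf c}
\newcommand{\vd}{\mathsf d}

\title{The attainable tails of transport from Lebesgue to Poisson in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor in the distance, which tail bounds the transport distance can satisfy in an equivariant coupling of the Lebesgue measure and the unit intensity Poisson process in the plane. The answer is a single integral test. Every bound which passes it is achieved by a factor allocation, and no tail is smallest.

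For costs given by a doubling function of the distance, the test yields an explicit necessary and sufficient condition for finite asymptotic mean cost. For arbitrary increasing costs, finiteness forces growth at most $\exp(\kappa r^{4/3})$, and it is compatible with growth $\exp(cr^{4/3})$ along a sequence.
\end{abstract}

\section{Introduction and statement of main results}

(a) Let $\leb$ be the Lebesgue measure on $\R^2$ and $\mu$ a Poisson point process of intensity one. An \emph{equivariant coupling} is a random coupling $q$ of $\leb$ and $\mu$ which commutes with translations. It is a \emph{factor allocation} if it is induced by a map and is a function of $\mu$. Its \emph{transport distance} is the random variable $X=X_q$ with
\[
\P(X>r)=\E\, q\{(x,y): x\in[0,1)^2,\ |x-y|>r\}.
\]
A \emph{scale} is a continuous, strictly increasing, unbounded function $\vartheta:\R_+\to\R_+$ with $\vartheta(0)=0$. Huesmann and Sturm \cite{HS} showed that the asymptotic mean transportation cost equals
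\[
\cinf(\vartheta)=\inf_q\E\,\vartheta(X_q),
\]
and that a unique optimal coupling exists when this number is finite. In the plane their Theorem 1.3(ii) states that, for any concave majorant $\hat\vartheta$ of $\vartheta$,
\begin{equation}\label{HS}
\int_1^\infty\frac{\hat\vartheta(r)}{r^2}\,dr<\infty
\quad\Longrightarrow\quad \cinf<\infty\quad\Longrightarrow\quad
\liminf_{r\to\infty}\frac{\vartheta(r)}r=0 .
\end{equation}
The second implication is due to Holroyd and Liggett \cite{HL}.

For concave scales the gap in \eqref{HS} looks logarithmic. But the theory of \cite{HS} admits all scales, and then the gap is much wider. To see how far \eqref{HS} can be improved, we describe all tails of $X$.

\medskip
(b) For a random variable $Y\ge0$ put
\[
H_Y(s,R)=\int_s^R\P(Y>r)\,dr,\qquad
\Phi_Y(s,t)=\log^+\frac{s}{H_Y(s,se^t)},\qquad
I_Y(s)=\int_0^\infty\Big(\frac{\Phi_Y(s,t)}{t}\Big)^{1/3}dt .
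\]
Our main result is the following.

\begin{theorem}\label{main}
For a finite random variable $Y\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] There are an equivariant coupling and a constant $C$ such that $\P(X>Cr)\le\P(Y>r)$ for all $r\ge0$.
\item[(ii)] The same holds for some factor allocation and some constant $C$.
\item[(iii)] $\sup_{s\ge1}s^{-4/3}I_Y(s)<\infty$.
\end{enumerate}
\end{theorem}

One may read $H_Y(s,R)$ as the flux which can be carried by steps of length between $s$ and $R$. Then $\Phi_Y$ is the logarithmic shortfall of this capacity. Condition (iii) gives $\Phi_Y(s,t)\le Cs^4/t^2$. For $t\asymp s^2$ and $t\asymp s^{4/3}$ this leads to
\begin{equation}\label{ends}
\E[X\wedge R]\ge c\sqrt{\log R},\qquad \P(X>s)\ge e^{-\kappa s^{4/3}}\qquad(R,s\text{ large}).
\end{equation}
These are stationary forms of the lower bounds of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and of Leighton and Shor \cite{LS}. The test says that all shortfalls between these two regimes are paid from one common budget, through their cube roots. It also says that there is no other obstruction.

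\medskip
(c) By Theorem \ref{main}, an arbitrary scale satisfies $\cinf(\vartheta(\cdot/C))<\infty$ for some $C$ if and only if $\E\vartheta(Y)<\infty$ for some $Y\ge1$ which passes the test. For \emph{doubling} scales, those with $\sup_{r\ge1}\vartheta(2r)/\vartheta(r)<\infty$, this becomes explicit. The concave majorant in \eqref{HS} has to be replaced by the \emph{minorant}
\[
\vartheta_*(r)=r\min_{1\le y\le r}\frac{\vartheta(y)}y .
\]

\begin{theorem}\label{doubling}
For a doubling scale $\vartheta$,
\[
\cinf(\vartheta)<\infty\quad\Longleftrightarrow\quad
\int_2^\infty\frac{\vartheta_*(r)}{r^2\sqrt{\log r}}\,dr<\infty .
\]
The implication from left to right holds for every scale.
\end{theorem}

\begin{corollary}\label{nomin}
The scales $\vartheta_\pm(r)=r^{1\pm\frac12\sin\log\log r}$ (equal to $r$ for $r\le e$) have finite cost, but their sum has infinite cost. In particular, there is no equivariant coupling whose transport distance is, for each other one, stochastically dominated by a multiple of the other's distance.
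\end{corollary}

(d) Thus the $\liminf$ in \eqref{HS} cannot be replaced by a limit. The true restriction on the upper envelope of $\vartheta$ is of a different order.

\begin{theorem}\label{growth}
\textup{(i)} There is a universal $\kappa<\infty$ such that $\cinf(\vartheta)<\infty$ implies
$\limsup_{r\to\infty}r^{-4/3}\log\vartheta(r)\le\kappa$.

\textup{(ii)} There is a scale with $\cinf(\vartheta)<\infty$ and $\limsup_{r\to\infty}r^{-4/3}\log\vartheta(r)>0$.
\end{theorem}

(e) In dimension $d\ge3$ there is a best tail, of the form $e^{-cr^d}$; see Holroyd and Peres \cite{HP} and Mark\'o and Tim\'ar \cite{MT}. In the plane, Holroyd, Pemantle, Peres and Schramm \cite{HPPS} matched two Poisson processes with tail $O(1/r)$. Huesmann, Mattesini and Otto \cite{HMO} proved the local form of the bound of \cite{AKT} which underlies the first inequality in \eqref{ends}. We know of no earlier description of the set of attainable tails.

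For finitely many points in a square, Talagrand and Yukich \cite{TY} proved square exponential integrability of the normalized displacement. Talagrand's ultimate matching conjecture \cite{Ta} predicts, in its symmetric case, the exponent four which appears in Lemma \ref{run} below. We use that lemma only as a tool, and prove it in the form needed. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} found the limiting constants for all power costs on the torus. In their work a flux is steered from scale to scale, trading variance in one direction for variance in the other. The same trade-off drives Section \ref{sflow}.

Our test functions descend from those of \cite{AKT,LS,HMO}; see also Ding and Wirth \cite{DW} and Otto, Palmieri and Wagner \cite{OPW} for the regime of \cite{LS}. The link between bounded fluxes and bounded transports is taken from Sodin and Tsirelson \cite{ST}, and the passage to equivariant limits from \cite{HP,HS}.

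\medskip
(f) The contributions of this paper are:
\begin{itemize}
\item a lower bound in which the obstructions from different ranges of length accumulate;
\item a construction which meets this bound at all distances at once, for every prescribed tail which passes the test;
\item the resulting criteria for finite cost, which need no concavity.
\end{itemize}
All results concern the plane and unit intensity. We do not identify optimal constants.

\subsection{Outline}
Section \ref{ssetup} collects the tools. The main one, Theorem \ref{block}, concerns a single square, and its proof is postponed to Section \ref{sflow}.

Section \ref{slower} proves the necessity of the test. We build a test function from thin pyramids, each aligned with the gradient of the previous ones.

Section \ref{supper} proves sufficiency. We write the fluctuations of $\mu$ as a sum of divergences, sorted by spatial scale and by size of the flux. Each flux is kept almost orthogonal to the sum of the coarser ones of the same size. A minimax argument then decides which step length carries which flux.

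Section \ref{scost} deduces the statements on scales.

\section{Set-up and basic concepts}\label{ssetup}

We write $|A|$ for area, $\rho_A=\mu(A)/|A|$, and $B_r$ for the centered disc of radius $r$. Ellipses are centered and filled. Dyadic numbers are $1,2,4,\dots$. Divergences are distributional divergences on all of $\R^2$. Constants $c,C$ are universal unless stated otherwise.

\subsection{Partial couplings}
Our random objects will be jointly stationary with $\mu$ under some lattice $L\Z^2$. Their \emph{intensity}, denoted by $\langle\cdot\rangle$ for functions, is the expected average over $[0,L)^2$. By the mass transport principle, transported mass has the same intensity whether counted at its source or at its target. A \emph{partial coupling} has marginals $\le\leb$ and $\le\mu$.

\begin{lemma}\label{limit}
Let $Y\ge1$ be finite and fix $C$. Suppose there are lattice stationary partial couplings with intensity arbitrarily close to one in which, for all $r\ge1$, the mass moved farther than $Cr$ has intensity at most $\P(Y>r)$. Then Theorem \ref{main}(ii) holds with constant $C+1$.
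\end{lemma}

\begin{proof}
Shift each partial coupling, together with $\mu$, by an independent uniform point of its period square. Then take the conditional expectation given the point process. The results are equivariant and have the form $\psi(\mu-y,x-y)\,dx\,\mu(dy)$ with $0\le\psi\le1$.

Take a weak-$*$ limit point of the $\psi$'s with respect to the product of Palm measure and $\leb$. The marginal inequalities and the tail bound persist. As $\P(Y>r)\to0$, no intensity is lost. The limit is therefore an equivariant coupling $q$, and it is a function of $\mu$.

Now cut each Voronoi cell of $\mu$ into pieces of diameter at most one, using a grid anchored at its nucleus. Cut each piece $A$ by vertical lines into consecutive parts of area $q(A\times\{y\})$, where $y$ runs through the Poisson points in order of distance from the nucleus. Assign each part to its $y$. This is a factor allocation, and distances have changed by at most $1\le Y$.
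\end{proof}

\subsection{The test functional}
We have $H_Y(s,se^t)/s=\int_1^{e^t}\P(Y>sr)\,dr$. Hence $\Phi_Y$ is nondecreasing in $s$ and nonincreasing in $t$, and
\begin{equation}\label{smallt}
\Phi_Y(s,t)\le\log\frac1{\P(Y>2s)}+\log^+\frac1t .
\end{equation}
Monotonicity gives $I_Y(s)\ge t^{2/3}\Phi_Y(s,t)^{1/3}$. So condition (iii) implies, for $s\ge1$ and with $C$ depending on $Y$,
\begin{equation}\label{conseq}
\Phi_Y(s,t)\le Cs^4/t^2,\qquad \P(Y>s)\ge e^{-Cs^{4/3}} .
\end{equation}
For the second bound take $t=s^{4/3}$ and use $H_Y(s,se^t)\le se^t\,\P(Y>s)$.

\subsection{Transport in a square}
For a square $Q$ let $D_Q$ be the $\infty$-Wasserstein distance between $\rho_Q1_Q\leb$ and $1_Q\mu$. We use two published results.

The first is the theorem of Leighton and Shor \cite{LS}; see \cite{GS} for this form. With probability at least $1-CZ^{-2}$, the empirical measure of $Z\ge2$ independent uniform points in the unit square is within $\infty$-Wasserstein distance $CZ^{-1/2}(\log Z)^{3/4}$ of the uniform measure.

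The second is Talagrand's concentration inequality \cite{Bo}. Let $S=\max_f|\sum_{i\le Z}f(x_i)|$, where the $x_i$ are i.i.d.\ and $f$ ranges over finitely many centered functions with $|f|\le b$ and $Z\operatorname{Var}f\le v$. Then $\P(S>2\E S+C\sqrt{vt}+Cbt)\le e^{-t}$.

\begin{lemma}\label{LStail}
If $Q$ has side $L\ge2$ and $r\ge C(\log L)^{3/4}$, then $\P(D_Q>r)\le Ce^{-cr^2}$.
\end{lemma}

\begin{proof}
We may assume $r\le\sqrt2L$. At the price of $2e^{-cL^2}$ we may condition on $Z=\mu(Q)\in[L^2/2,2L^2]$. Divide $Q$ into squares of side $a\in[r/8,r/4]$. For a union $A\ne\emptyset,Q$ of such squares, let $\partial A$ be the union of the other squares which touch $A$. Put
\[
S=\max_A\frac{|\mu(A)-\rho_Q|A||}{|\partial A|}.
\]
If $S\le1/2$, then $\mu(A)\le\rho_Q|A\cup\partial A|$ for all $A$, and Hall's theorem gives $D_Q\le2\sqrt2a\le r$.

The interface between $A$ and $Q\setminus A$ has length at most $4|\partial A|/a$. Thus $S\le CD_Q/a$ whenever $D_Q\le a$. Always $S\le Z/a^2$. The Leighton--Shor theorem gives $\E S\le1/8$ in the stated range of $r$.

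By the relative isoperimetric inequality, $\min(|A|,|Q\setminus A|)\le C|\partial A|^2/a^2$. So Talagrand's inequality applies with $v=C/a^2$ and $b=1/a^2$. Take $t=cr^2$.
\end{proof}

\subsection{Transport along a flux}

\begin{lemma}\label{flux}
Let $\nu\ge1/2$ be a density and $G$ a bounded vector field with $|\dv G|\le1/8$. If $R\ge C\|G\|_\infty$, there is a coupling of $\nu$ and $\nu+\dv G$, depending equivariantly on $(\nu,G)$, which moves no mass farther than $2R$. In a lattice stationary setting, the mass which moves at all has intensity at most $C\langle|G|/R+|\dv G|\rangle$.
\end{lemma}

\begin{proof}
Let $\eta$ be a standard mollifier supported in $B_R$, and $\sigma=\dv G$. Then
\[
\sigma=(\sigma_+-\eta*\sigma_+)+(\eta*\sigma_--\sigma_-)+\textstyle\sum_iG^i*\partial_i\eta .
\]
Each $\partial_i\eta$ is $C/R$ times a difference of two probability densities on $B_R$. Hence $\sigma$ is a sum of six terms $g*\alpha-g*\beta$, where $\alpha,\beta$ are probability measures on $B_R$ and $g$ is one of $\sigma_\pm$ and $CG^i_\pm/R$.

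Such a term is produced by moving $g*\beta$ to $g*\alpha$ over distances at most $2R$. The total density removed is at most $1/4+C\|G\|_\infty/R\le1/2\le\nu$. The rest stays in place.
\end{proof}

\subsection{Fluxes in a square}\label{sblock}
Put
\[
n_m=\lfloor1.1^m\rfloor,\qquad L_m=2^{n_m},\qquad N_m=100n_m,\qquad \ell_m=L_m^{0.8}.
\]
Thus $L_{m+1}\asymp L_m^{1.1}$. An \emph{$m$-square} is a square $Q$ of the grid $L_m\Z^2$. It is \emph{regular} if $|\rho_Q-1|\le L_m^{-0.9}$.

\begin{theorem}\label{block}
Let $m$ be large and write $L,N,\ell$ for $L_m,N_m,\ell_m$. Let $Q$ be an $(m+1)$-square, and condition on a value of $\mu(Q)$ for which it is regular. Let $Q_i$ be its $m$-squares and $\xi=\sum_i(\rho_{Q_i}-\rho_Q)1_{Q_i}$.

Let $J\le N$, $p_0=0$, $p_1,\dots,p_J\in[1,N]$ and $p_J=N$. Let $E_1,\dots,E_J\subset B_{N^2}$ be ellipses with $|E_j|=\pi N\sqrt{p_j}$ and $E_1\supset B_{\sqrt N}$.

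Then one can construct, jointly with the counts $\mu(Q_i)$, an event $\mathcal A$ of probability at least $1-L^{-0.05}$ and fields $F_0,\dots,F_J$ with the following properties. The fields are supported in the doubled square $2Q$ and vanish off $\mathcal A$, and
\begin{enumerate}
\item[(i)] on $\mathcal A$, all $Q_i$ are regular and $\xi=\sum_{j=0}^J\dv F_j$;
\item[(ii)] $|F_0|+|\dv F_0|\le CL^{-0.1}$;
\item[(iii)] for $j\ge1$, $F_j$ takes values in $CE_j$ and $|\nabla F_j|\le C\diam(E_j)/\ell$;
\item[(iv)] for $j\ge1$, $\E\int(|F_j|+\ell|\nabla F_j|)\le C\diam(E_j)\,e^{-p_{j-1}}|Q|$.
\end{enumerate}
\end{theorem}

\section{Lower estimates}\label{slower}
In this section $q$ is any equivariant coupling and $X=X_q$.

\begin{proposition}\label{lower}
Let $s$ exceed a universal constant. Let $s^3\ge n_1>\dots>n_J\ge s$ and $1\le p_j\le n_j$, with $n_{j+1}\le n_j/2$ and $p_{j+1}\ge2p_j$. Put $\Sigma=\sum_j(n_j^2p_j)^{1/3}$. Then
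\[
\Sigma^{3/4}\le C\Big(s+\sum_je^{p_j}H_X(s,e^{n_j})\Big).
\]
\end{proposition}

(In this section the $n_j$ are arbitrary reals, unrelated to those of Section \ref{sblock}.)

\begin{proof}
(i) \emph{The test function.} Identify $\R^2$ with $\mathbb C$. Put
\[
w_j=\frac{(n_j^2p_j)^{1/3}}\Sigma,\qquad \delta_j^2=\frac{p_j}{4n_j},\qquad\theta_j^2=\frac{w_j}{4n_j},\qquad\lambda_j=\frac{\delta_j}{\theta_j}.
\]
Then $\theta_j\le\delta_j\le1/2$ and $1\le\lambda_j\le\Sigma^{1/2}\le2n_j^{3/2}$.

Start with $f_0(x)=\operatorname{dist}(x_1,2L\Z)$, where $L=e^{n_1}$. Call the squares of the grid $L\Z^2$ \emph{faces}. We modify $f_0$ in stages $j=1,\dots,J$. Stage $j$ has $\lfloor\varepsilon n_j\rfloor$ steps, where $\varepsilon>0$ is a small universal constant. Within a stage we drop the index $j$.

Consider a face $F$ created in the previous step. The current function has a constant gradient $v\neq0$ on $F$. A \emph{cell of width $\ell$} is a rectangle with a side of length $\ell$ parallel to $v$ and the other side of length $2\lambda\ell$. We select disjoint cells in $F$, using grids anchored at a vertex of $F$.
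\begin{itemize}
\item In the first step of a stage, take the cells of width $e^{n/2}$ whose concentric triples lie in $F$.
\item In the other steps, take the maximal cells of a dyadic family of grids whose triples lie in $F$.
\end{itemize}
A selected cell is \emph{active} if $\ell\ge e^{0.3n}$ and $|v|\le10e^p$. Nothing further is done in $F$ outside its active cells.

Cut an active cell $Q$ into two $\ell\times\lambda\ell$ halves $Q_\pm$, labeled so that $\mu(Q_+)\ge\mu(Q_-)$, with a fixed rule for ties. Add the pyramid of height $\delta|v|\ell/2$ over $Q_+$ and subtract the one over $Q_-$. This creates eight triangular faces of equal area. Their gradients are $v\zeta$, where each of the values
\[
\zeta\in\{1+\delta,\ 1-\delta,\ 1+i\theta,\ 1-i\theta\}
\]
occurs twice.

Let $f$ be the final function. It is bounded, and jointly stationary with $\mu$ under $2L\Z^2$. Put $\Lambda=[0,2L)^2$. Exchanging the labels of $Q_\pm$ only translates the faces. So we may regard the tree of cells, with their shapes and gradients, as deterministic. Only the positions are random.

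\smallskip
(ii) \emph{Enough cells are active.} In a given step let $\bar\zeta$ be the mean of the four values $|\zeta|$. Then $1\le\bar\zeta\le1+\theta^2$. The product of these means over all steps is at most $e^{1/4}$, since $\sum w_j=1$. Therefore
\begin{equation}\label{L1}
\int_\Lambda|\nabla f|\le2|\Lambda| .
\end{equation}

Choose a random path in the tree, starting from a uniformly chosen square face in $\Lambda$. In a face, choose a uniform point and pass to its active cell; if there is none, the path dies. In a cell, choose a face with probability $|\zeta|/(8\bar\zeta)$. Since $\bar\zeta\ge1$, the active cells of any step satisfy
\[
\sum_{Q\subset\Lambda}|v_Q||Q|\ge|\Lambda|\,\P(\text{the path never dies}).
\]
We claim that this probability is at least $1/2$. There are three ways to die.

First, the gradient may become too large. The factors $|\zeta|$ along the path are independent, with means in $[1,1+\delta^2]$; continue them independently after death. So $|v|$ is a submartingale, with mean at most $e^{p_j/2}$ at the end of stage $j$. By Doob's inequality this way has probability at most $\frac1{10}\sum_je^{-p_j/2}<1/5$.

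Second, the point may miss the selected cells at the start of stage $j$. The current face is then a square of side $L$, or comes from a cell of width at least $e^{0.3n_{j-1}}\ge e^{0.6n_j}$. This has probability at most $C\lambda_je^{-0.1n_j}$.

Third, the width may become too small within a stage. Use coordinates in which the halves of the current cell, of width $\ell$, are unit squares. The next cells are turned by an angle of at most $\theta\le1/\lambda$. So a next cell of width $\ell'$ has diameter at most $C\ell'/\ell$ in these coordinates. By maximality, $\ell'<t\ell$ forces the point to lie within $Ct$ of the boundary of its face. This has probability at most $Ct$, whence $\E(\ell/\ell')^{1/2}\le C$ given the past. By Markov's inequality, the width falls from $e^{n/2}$ below $e^{0.3n}$ with probability at most $C^{\varepsilon n}e^{-0.1n}\le e^{-0.05n}$.

For large $s$ these probabilities sum to less than $1/2$.

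\smallskip
(iii) \emph{The gain.} Given the counts used to locate a cell $Q$, and given $\mu(Q)$, the points in $Q$ are independent and uniform. Let $Q'$ be the parent cell, so that $|Q'|\ge8|Q|$. The formula for binomial variances gives, as long as $\E\rho_{Q'}\le2$,
\[
\|\rho_Q-1\|_2\le\|\rho_{Q'}-1\|_2+2|Q'|^{-1/2}+2|Q|^{-1/2}.
\]
By induction $\|\rho_Q-1\|_2\le6|Q|^{-1/2}\le1/4$ for every active cell. Khintchine's inequality now yields $\E[\mu(Q_+)-\mu(Q_-)]\ge c|Q|^{1/2}$.

Each pyramid has mean height $\delta|v|\ell/6$, and $|Q|=2\lambda\ell^2$. So the two pyramids of $Q$ contribute at least $c\sqrt{\delta\theta}\,|v_Q||Q|$ to $\E\int f\,d(\mu-\leb)$. The function $f_0$ contributes zero. By (ii),
\begin{equation}\label{gain}
\frac1{|\Lambda|}\E\int_\Lambda f\,d(\mu-\leb)\ge c\sum_jn_j\sqrt{\delta_j\theta_j}
=\frac c2\sum_j(n_j^2p_jw_j)^{1/4}=\frac c2\,\Sigma^{3/4}.
\end{equation}

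\smallskip
(iv) \emph{Comparison with the coupling.} Active cells lie at distance greater than $s$ from the boundary of the face containing them. Let $x,z$ be generic points with $|x-z|\le s$, and let $v$ be the gradient on the last face which contains both. Each of the two points lies in at most one further active cell. Hence their final gradients are of the form $v$ or $v\zeta$. If no face contains both, the gradients are $\pm1$. In all cases $|\nabla f(z)|\le3|\nabla f(x)|$.

The function added in stage $j$ is $Ce^{p_j}$-Lipschitz. It is bounded by $Ce^{p_j}e^{n_j/2}$, as it vanishes outside the first cells of that stage. Split the segment from $x$ to $y$ at distance $s$ from $x$, if it is that long. We get, for a.e.\ $x$ and all $y$,
\[
f(y)-f(x)\le3s|\nabla f(x)|+C\sum_je^{p_j}\big(|x-y|\wedge e^{n_j}-s\big)_+ .
\]
Here $f_0$ is absorbed in the term $j=1$. By the mass transport principle,
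\[
\E\int_\Lambda f\,d(\mu-\leb)=\E\int_{\Lambda\times\R^2}(f(y)-f(x))\,dq(x,y).
\]
The claim follows from \eqref{L1} and \eqref{gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (i)$\Rightarrow$(iii)]
Condition (i) gives $I_Y(s)\le I_X(Cs)$. By monotonicity it suffices to show $I_X(s)\le Cs^{4/3}$ for large $s$.

Let $A$ be a large universal constant and apply Proposition \ref{lower} with $J=1$. The choice $p=1$, $n=As^2$ gives $H_X(s,e^{As^2})\ge s$. The choice $p=n=As^{4/3}$ gives $\P(X>s)\ge e^{-2As^{4/3}}$. This proves \eqref{ends}.

It also shows that $\Phi_X(s,t)=0$ for $t\ge As^2$. By \eqref{smallt}, $\Phi_X(s,t)\le A's^{4/3}+\log^+(1/t)$ for a constant $A'\ge1$. The range $t\le2A's^{4/3}$ therefore contributes at most $Cs^{4/3}$ to $I_X(s)$. The remaining range contributes at most
\[
\sum_n\big(n^2\Phi_X(s,n)\big)^{1/3},\qquad n\text{ dyadic},\quad A's^{4/3}\le n\le As^2 .
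\]

Terms with $\Phi_X(s,n)<2$ add up to at most $Cs^{4/3}$. For each other $n$, let $p\le n$ be the largest dyadic number with $p\le\Phi_X(s,n)/2$. For each value of $p$ keep only the largest such $n$. This changes the sum by a bounded factor.

The retained pairs satisfy the assumptions of Proposition \ref{lower}, and $e^pH_X(s,e^n)\le se^{-p}$ for each of them. Hence $\Sigma^{3/4}\le Cs$, as required.
\end{proof}

\section{Construction of the couplings}\label{supper}
We prove (iii)$\Rightarrow$(ii); the implication (ii)$\Rightarrow$(i) is trivial. Fix $Y$ satisfying (iii) and drop it from the notation.

We shall choose a large $K$, then a large $m_0$, and finally let $M\to\infty$. The index $m$ ranges over $m_0\le m<M$. Constants may depend on $Y$, but not on $K,m_0,M$ unless we say so.

\subsection{Choice of the ellipses}
Put $t_m=n_m/4$ and $R_m=2^{\lfloor n_m/2\rfloor}$. For dyadic $s$ define
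\[
\tilde p(m,s)=\frac s{\sqrt{N_m}}+2\Phi(2s,t_m).
\]
The \emph{sizes} used at level $m$ are the consecutive dyadic numbers from the first $s\ge\sqrt{N_m}$ up to the first such $s$ with $\tilde p(m,s)\ge N_m$. They are at most $2N_m^{3/2}$, so $se^{t_m}\le R_m$. Sums over $(m,s)$ run over these pairs only. Put
\[
p=p(m,s)=\tilde p(m,s)\wedge N_m,\qquad w=w(m,s)=\frac{(N_m^2p)^{1/3}}{s^{4/3}} .
\]
Since $\Phi(2s,\cdot)$ is nonincreasing and $t_m$ grows geometrically, the test gives, for every $s$,
\begin{equation}\label{budget}
\sum_mw(m,s)\le\sum_{m:\,N_m\le s^2}\frac{\sqrt{N_m}}s+Cs^{-4/3}I(2s)\le C .
\end{equation}

To size $s$ we attach an ellipse with semi-axes $sw$ and $s\sqrt w$, whose orientation will be chosen below. Its area is $\pi N_m\sqrt p$ and its diameter is at most $Cs$. For the first size we have $p\ge s/\sqrt{N_m}$, so both semi-axes are at least $\sqrt{N_m}$. These ellipses, listed by increasing $s$, are thus admissible in Theorem \ref{block}.

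\subsection{The fluxes}
We generate $\mu$ from coarse to fine, beginning with its counts in the $M$-squares. The regular $M$-squares are \emph{live}. For $m=M-1,\dots,m_0$, apply Theorem \ref{block} in each live $(m+1)$-square $Q$, conditionally independently given the past. If $\mathcal A$ occurs, the $m$-squares of $Q$ are live. Otherwise $Q$ is \emph{terminal}. Live $m_0$-squares and irregular $M$-squares are terminal as well.

The terminal squares tile the plane. Given the counts generated so far, we complete $\mu$ with independent uniform points. It is then a Poisson process.

Let $F_{m,s}$ be the sum over all $Q$ of the fields of level $m$ and size $s$. Let $F_{m,0}$ be the sum of the fields $F_0$. Let $\mu_M$ and $\mu^*$ be the densities equal to $\rho_Q$ on the $M$-squares and on the terminal squares, respectively. Telescoping gives
\begin{equation}\label{tele}
\mu^*-\mu_M=\sum_m\dv F_{m,0}+\sum_{m,s}\dv F_{m,s}.
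\end{equation}

Note that $se^{-2\Phi(s,t_m)}\le\min\{s,H(s,R_m)^2/s\}$. So Theorem \ref{block}(iv) yields
\begin{equation}\label{demand}
\big\langle|F_{m,s}|+\ell_m|\dv F_{m,s}|\big\rangle\le Cd_{m,s},\qquad
d_{m,s}:=e^{-s/(2\sqrt{N_m})}\min\Big\{s,\frac{H(s,R_m)^2}s\Big\}.
\end{equation}
For the first size of a level we have used that $\tilde p(m,s/2)\le C$, by \eqref{conseq}.

It remains to orient the ellipses. Put $V_{m,s}=\sum_{i\ge1}F_{m+4i,s}$, where undefined terms are zero. This field is known when level $m$ is treated. In the square $Q$, we let the semi-axis $sw$ point along the value of $V_{m,s}$ at the center of $Q$. To have only finitely many choices, we allow an error of angle $1/L_m$.

\begin{lemma}\label{pile}
For each $s$ and each interval $\mathcal I$ of levels, $|\sum_{m\in\mathcal I}F_{m,s}|\le Cs$ everywhere.
\end{lemma}

\begin{proof}
By Theorem \ref{block}(iii), $V=V_{m,s}$ oscillates on $2Q$ by at most $CsL_{m+1}/\ell_{m+4}\le CsL_m^{-0.07}$. At each point, $F=F_{m,s}$ is a sum of boundedly many vectors from constant multiples of the ellipses of nearby squares. Therefore
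\[
|F|^2\le Cs^2w,\qquad |F\cdot V|\le C(w+L_m^{-0.07})(s^2+|V|^2).
\]
It follows that
\[
s^2+|V+F|^2\le(1+Cw+CL_m^{-0.07})(s^2+|V|^2).
\]
By \eqref{budget}, the product of these factors over $m$ is bounded. So $|V_{m,s}+F_{m,s}|\le Cs$ for all $m$. The sum over $\mathcal I$ is a signed sum of at most eight such fields.
\end{proof}

\subsection{Choice of the step lengths}
A \emph{schedule} assigns to each pair $(m,s)$ a dyadic length $r_{m,s}\in[s,R_m]$, nondecreasing in $m$ for fixed $s$.

\begin{lemma}\label{schedule}
There is a random schedule such that, for all dyadic $r$,
\[
\E\sum_{m,s}\frac{d_{m,s}}{r_{m,s}}1\{r_{m,s}\ge r\}\le C\,\P(Y\ge r).
\]
\end{lemma}

\begin{proof}
There are finitely many schedules and finitely many relevant $r$. By the minimax theorem it suffices to show the following. For every $\varphi=\sum_r\alpha_r1_{[r,\infty)}$ with $\alpha_r\ge0$ and $r$ dyadic, some schedule satisfies
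\[
\sum_{m,s}d_{m,s}a_{m,s}\le C\,\E\varphi(Y),\qquad a_{m,s}:=\varphi(r_{m,s})/r_{m,s}.
\]
Let $r_{m,s}$ be the smallest dyadic minimizer of $\varphi(r)/r$ on $[s,R_m]$. This is a schedule, and $a_{m,s}\le2\varphi(y)/y$ for all real $y\in[s,R_m]$.

With $\omega(dy)=y\,\P(Y\in dy)$ we have
\[
H(s,R_m)\le\omega([s,R_m])+R_m\P(Y>R_m).
\]
At the price of a factor two, we may treat separately the sums in which $H$ is replaced by one of these two terms.

For the first term, fix $b>0$ and let $O_b=\{y:2\varphi(y)/y>b\}$. If $a_{m,s}>b$, then $[s,R_m]\subset O_b$. For fixed $s$, the exponential factors in \eqref{demand} have a bounded sum over $m$. So the pairs with $a_{m,s}>b$ have total weight at most
\[
C\sum_{s\text{ dyadic}}\min\{s,\omega(O_b)^2/s\}\le C\omega(O_b).
\]
Integration over $b$ gives $C\E\varphi(Y)$.

For the second term, use $a_{m,s}\le\varphi(R_m)/R_m$ and sum over $s$ first. With $\tau_m=\sqrt{N_m}/R_m$, the result is at most
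\[
C\sum_m\varphi(R_m)\min\Big\{\tau_m,\frac{\P(Y>R_m)^2}{\tau_m}\Big\}
\le C\sum_r\alpha_r\sum_m\min\Big\{\tau_m,\frac{\P(Y\ge r)^2}{\tau_m}\Big\}.
\]
Since $\tau_{m+1}\le\tau_m/2$, the inner sum is at most $C\P(Y\ge r)$.
\end{proof}

\subsection{The coupling}
Draw the schedule independently of everything else. Put
\[
G_1=\sum_mF_{m,0},\qquad G_r=\sum_{(m,s):\,r_{m,s}=r}F_{m,s}\quad(r\ge2\text{ dyadic}).
\]
For fixed $s$ and $r$ the contributing levels form an interval, and only sizes $s\le r$ contribute. By Lemma \ref{pile}, $|G_r|\le Cr$. For large $m_0$, Theorem \ref{block}(ii),(iii) give $\sum_r\|\dv G_r\|_\infty\le1/8$.

Starting from the density $1$, apply Lemma \ref{flux} successively to $G_1,G_2,G_4,\dots$, with $R=Kr$ for $G_r$. By \eqref{tele} we arrive at the density $\nu^*=1+\mu^*-\mu_M$.

Choose $m_0$ so large that $KR_m\le\ell_m$ for all $m\ge m_0$. By \eqref{demand} and Lemma \ref{schedule}, for dyadic $r\ge2$ the mass moved in some step $r'\ge r$ has intensity at most $CK^{-1}\P(Y\ge r)$. Fix $K\ge2C$, large enough for Lemma \ref{flux} as well. Given $t\ge1$, let $r$ be the first dyadic number above $t$. The steps $r'<r$ move mass by at most $4Kt$ in total. Hence
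\begin{equation}\label{first}
\text{the mass moved farther than $4Kt$ has intensity at most }\tfrac12\P(Y>t).
\end{equation}

Next discard the excess of $\nu^*$ over $\mu^*$, and all mass in irregular $M$-squares. The intensity lost tends to zero as $M\to\infty$. In each remaining terminal square $Q$, move the mass to the Poisson points by a plan which realizes $D_Q$. These squares are regular, so $\rho_Q\le2$.

For $m>m_0$, a given $m$-square is both live and terminal with probability at most $L_m^{-0.04}$. Use Lemma \ref{LStail} for the levels with $C(\log L_m)^{3/4}\le r$, and this probability bound for the other levels. For $r$ large, depending on $m_0$, the mass moved farther than $r$ in the last step has intensity at most
\[
C(\log r)\,e^{-cr^2}+2\sum_{m:\,n_m\ge cr^{4/3}}L_m^{-0.04}\le e^{-c'r^{4/3}} .
\]
By \eqref{conseq} there is $K'$, independent of $M$, such that for $r=K't$ this is at most $\frac12\P(Y>t)$ for all $t\ge1$.

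Together with \eqref{first}, the composition of all the steps satisfies the assumptions of Lemma \ref{limit} with constant $4K+K'$. This proves Theorem \ref{main}, subject to Theorem \ref{block}. \qed

\section{Estimates for the asymptotic mean transportation cost}\label{scost}
Here constants may depend on the scale and on the coupling.

\begin{proof}[Proof of Theorem \ref{doubling}]
Suppose $\E\vartheta(X)<\infty$. Put $\vartheta_*(r)=r\vartheta(1)$ for $r\le1$. The function $\vartheta_*$ is nondecreasing and $\vartheta_*(r)/r$ is nonincreasing. So its least concave majorant $\psi$ satisfies $\psi\le2\vartheta_*$, and $\E\psi(X)<\infty$.

Write $\psi(r)=\beta r+\int(r\wedge R)\,\chi(dR)$ with $\beta\ge0$ and a measure $\chi$ on $(0,\infty)$. By \eqref{ends}, $\beta=0$. Also by \eqref{ends}, for all $R>0$,
\[
\int_2^\infty\frac{r\wedge R}{r^2\sqrt{\log r}}\,dr\le C\min\{R,\sqrt{\log(2+R)}\}\le C\,\E[X\wedge R].
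\]
Integration against $\chi$ proves necessity.

Conversely, let the integral converge. Let $y_k$ minimize $\vartheta(y)/y$ on $[1,e^{4^k}]$. Then $\sum_k2^k\vartheta(y_k)/y_k<\infty$, and hence $\sum_k2^k/y_k<\infty$. Choose $\alpha\ge1$ with $\vartheta(2r)\le2^{\alpha-1}\vartheta(r)$ for $r\ge1$.

Let the law of $Y$ put mass $2^{k-\alpha j}/y_k$ at $2^jy_k$ for all $j\ge0$ and $k\ge k_0$, and the remaining mass at $1$. Here $k_0\ge1$ is so large that these masses sum to at most one. In particular $y_k\ge2^k$ for $k\ge k_0$. Clearly $\E\vartheta(Y)<\infty$.

Let $4^k\le t<4^{k+1}$ with $k\ge k_0$. If $y_k\ge2s$, the atom at $y_k$ gives $H_Y(s,se^t)\ge2^{k-1}\ge\sqrt t/4$. Otherwise, the atom with $2s\le2^jy_k<4s$ gives $H_Y(s,se^t)\ge s(\sqrt t/8s)^\alpha$. In both cases
\[
\Phi_Y(s,t)\le\alpha\log^+(8s/\sqrt t).
\]
For $t<4^{k_0}$ use \eqref{smallt} and $\P(Y>2s)\ge cs^{-\alpha}$. Thus $I_Y(s)\le Cs^{4/3}$. By Theorem \ref{main} and doubling, $\cinf\le\E\vartheta(CY)<\infty$.
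\end{proof}

\begin{proof}[Proof of Corollary \ref{nomin}]
The derivative of $\log\vartheta_\pm$ with respect to $\log r$ lies in $[1/4,2]$. So both functions are doubling scales. For large $r$, the interval $[r^{e^{-2\pi}},r]$ contains a point $y$ with $\vartheta_\pm(y)=y^{1/2}$. Hence $(\vartheta_\pm)_*(r)\le r^{1-c}$, and both costs are finite. But $\vartheta_++\vartheta_-\ge r$, and $\E X=\infty$ for every coupling. A coupling as in the last assertion would make both $\E\vartheta_\pm(X)$ finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
Part (i) follows from $\vartheta(r)\P(X>r)\le\E\vartheta(X)$ and \eqref{ends}, where $\kappa$ is universal.

For (ii) put $y_1=100$ and $y_{i+1}=\exp(y_i^{4/3})$. Let $Y\ge y_1$ satisfy $\P(Y>r)=y_{i+1}^{-1/4}$ for $y_i\le r<y_{i+1}$. Write $z=y_{i+1}$ and let $y_i\le s<z/2$. By \eqref{smallt}, $\Phi_Y(s,t)\le\log z+\log^+(1/t)$.

If $s\le z^{3/4}/2$, then $\Phi_Y(s,t)=0$ for $t\ge\log z$. So $I_Y(s)\le C\log z\le Cs^{4/3}$. Otherwise $\Phi_Y(s,t)=0$ for $t\ge\log y_{i+2}=z^{4/3}$. So $I_Y(s)\le Cz^{8/9}(\log z)^{1/3}\le Cs^{4/3}$. The remaining $s$ are covered by monotonicity.

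Hence some $X$ is stochastically dominated by $CY$, with $C\ge1$. Let $\vartheta$ be piecewise linear, with
\[
\vartheta(0)=0,\qquad\vartheta(Cy_i+1)=y_{i+1}^{1/8},\qquad\vartheta(Cy_{i+1})=2y_{i+1}^{1/8}.
\]
Then $\E\vartheta(CY)\le\vartheta(Cy_1)+2\sum_iy_{i+1}^{-1/8}<\infty$, while $\log\vartheta(Cy_i+1)=y_i^{4/3}/8$.
\end{proof}

\section{Fluxes with values in prescribed ellipses}\label{sflow}
It remains to prove Theorem \ref{block}. We first work with a white noise $W$ on $Q$, and write $\varrho_A=W(A)/|A|$.

We shall reveal the $W$-masses of a refining sequence of partitions into triangles. Each partition is chosen as a function of what has already been revealed, and all triangles belong to a fixed countable family. Given the past, the centered noises $W-\varrho_T\leb$ on the current triangles $T$ are then independent and have their unconditional laws.

\subsection{Subdivision of triangles}
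For a triangle $T$ put $\widehat T=(T-T)/|T|^{1/2}$. Given an ellipse $\mathcal E$ of area $\pi$, call $T$ \emph{$\mathcal E$-fat} if $\widehat T\subset12\mathcal E$. The fields below are those of Raviart and Thomas \cite{RT}.

\begin{lemma}\label{cut}
Every triangle $T$ has a countable partition, up to a null set, into $\mathcal E$-fat triangles $U$ with $|U|\le|T|/4$. There is a field $\Delta$ on $T$, linear in the variables $\varrho_U-\varrho_T$, with
\[
\dv\Delta=\sum_U(\varrho_U-\varrho_T)1_U .
\]
On $U$ it equals a constant vector plus $\frac12(\varrho_U-\varrho_T)x$. For a.e.\ $x$ we have $\Delta(x)=ga+g'b$, where $a,b\in C(\widehat T+\mathcal E)$ are deterministic and $g,g'$ are jointly Gaussian, centered, with variance at most one.
\end{lemma}

\begin{proof}
After an area preserving linear map, $\mathcal E=B_1$.

Suppose a segment from a vertex cuts a triangle $S$ into $S'$ and $S''$. Let $z',z''$ be their vertices off the segment. Consider the field which equals $\frac12(\varrho_{S'}-\varrho_S)(x-z')$ on $S'$ and $\frac12(\varrho_{S''}-\varrho_S)(x-z'')$ on $S''$. It is tangent to $\partial S$. Its normal component is constant on each side of the cut, and the two outward fluxes sum to zero. So its divergence is $(\varrho_{S'}-\varrho_S)1_{S'}+(\varrho_{S''}-\varrho_S)1_{S''}$. We let $\Delta$ be the sum of these fields over the following cuts.

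Let $T=\va\vb\vc$ have longest side $\vb\vc$, and let $h\le|\vb-\vc|$ be the corresponding height. There is a point $\vd$ on this side with
\[
|\vd-\vb|\ge h/2,\qquad|\vd-\vc|\ge h/2,\qquad|\va-\vd|\le\sqrt5\,h/2 .
\]
Cut along $\va\vd$. We describe the cuts in $S_0=\va\vb\vd$; the other part is treated in the same way.

Put $\beta=h/(4|\vd-\vb|)\le1/2$. Let $\va_i,\vd_i$ be the images of $\va,\vd$ under the homothety with center $\vb$ and ratio $(1-\beta)^i$. Cut successively along the zigzag $\va_0\vd_1\va_1\vd_2\cdots$. Each cut divides a triangle $S_j$ into $S_{j+1}\ni\vb$ and $U_j$.

We have $|U_0|=h^2/8\le|T|/4$ and $|U_1|=(1-\beta)h^2/8$. Both have diameter at most $3h$, so they are fat. All other $U_j$ are smaller homothetic copies of these two.

With $z_j$ the vertex of $U_j$ off the cut, the sum of the fields telescopes on $U_j$ to
\[
\Delta(x)=\tfrac12(\varrho_{S_j}-\varrho_T)(x-\vb)+\tfrac12(\varrho_{U_j}-\varrho_{S_j})(x-z_j).
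\]
The partial sums and their divergences converge in mean in $L^1$, because the $S_j$ shrink geometrically.

Take $a=(x-\vb)/|S_j|^{1/2}$ and $b=(x-z_j)/|U_j|^{1/2}$. Since $\operatorname{Var}(\varrho_{A'}-\varrho_A)\le1/|A'|$ for $A'\subset A$, the coefficients $g,g'$ have variance at most one. Clearly $b\in12\mathcal E$. Finally, $a$ lies in $\sqrt2\,|S_0|^{-1/2}\operatorname{conv}\{0,\vd-\vb,\va-\vb\}$, and
\[
\frac{\vd-\vb}{|S_0|^{1/2}}=\Big(\frac{|\vd-\vb|}{|\vc-\vb|}\Big)^{1/2}\frac{\vc-\vb}{|T|^{1/2}}\in\widehat T,
\qquad\frac{|\va-\vd|}{|S_0|^{1/2}}\le3 .\qedhere
\]
\end{proof}

\subsection{One ellipse}
For an ellipse $E$ let $E^\circ$ be its multiple of area $\pi$.

\begin{lemma}\label{run}
Let $|E|=\pi N\sqrt p$ with $1\le p\le N$, and let $T_0$ be $E^\circ$-fat. There is a procedure, called a \emph{run}, which consists of at most $N$ rounds of subdivision. It partitions $T_0$ into triangles $T$ with $\widehat T\subset12E/\sqrt N$. Each is marked either as \emph{failed}, or as \emph{finished}, in which case $|T|\le4^{-N}|T_0|$. The sum $F$ of the fields of the subdivisions satisfies, for a.e.\ $x\in T_0$,
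\[
\P(x\text{ lies in a failed triangle})\le2e^{-p},\qquad\P(F(x)\notin CE)\le e^{-N}.
\]
\end{lemma}

\begin{proof}
We may assume $E=B_u$, where $u^2=N\lambda$ and $\lambda=\sqrt p$. Let $A$ be a large universal constant. Let $F^k$ be the sum of the fields after $k$ rounds, with $F^0=0$.

For $k<N$, consider a triangle produced by round $k$, and let $v$ be the value of $F^k$ at its centroid. If $|v|>Au$, it fails and is left alone. Otherwise choose a direction, from a fixed finite set, within angle $1/\lambda$ of $v$. Let $\mathcal E$ have semi-axis $\lambda^{-1/2}$ in this direction and $\lambda^{1/2}$ across it. Then
\begin{equation}\label{thin}
\sup_{z\in\mathcal E}v\cdot z\le2Au\lambda^{-1/2}.
\end{equation}
Apply Lemma \ref{cut} with this $\mathcal E$. The triangles produced by round $N$ are finished. All the ellipses lie in $B_{\sqrt\lambda}=E/\sqrt N$, which proves the assertions about shapes.

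Fix $x$. Let $T_k$ be its triangle after $k$ rounds, with associated $v_k$ and $\mathcal E_k$. Put
\[
M_k=F^k(x),\quad\Delta_k=M_{k+1}-M_k,\quad
\zeta_k=(\varrho_{T_k}-\varrho_{T_0})|T_k|^{1/2},\quad
\gamma_k=(\varrho_{T_{k+1}}-\varrho_{T_k})|T_{k+1}|^{1/2}.
\]
All sums below end when the subdivision at $x$ stops. Given the past, $\gamma_k$ and $\Delta_k$ are centered Gaussian, with variances at most $1$ and $C\lambda$. An exponential moment bound shows that, for a universal $A_1$,
\begin{equation}\label{quad}
\sum_k\big(\gamma_k^2+|\Delta_k|^2/\lambda\big)\le A_1N
\end{equation}
with probability at least $1-e^{-N}$.

Since $|\zeta_{k+1}|\le|\zeta_k|/2+|\gamma_k|$, we have $\sum\zeta_k^2\le4\sum\gamma_k^2$. On $T_k$ the field $F^k$ is a constant plus $\frac12(\varrho_{T_k}-\varrho_{T_0})$ times the identity. So
\begin{equation}\label{osc}
|M_k-v_k|\le6\sqrt\lambda\,|\zeta_k| .
\end{equation}
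On the event \eqref{quad}, all $|\Delta_k|$ and $|M_k-v_k|$ are therefore at most $12\sqrt{A_1}\,u$. For large $A$ this gives $|F(x)|\le2Au$, which is the second estimate.

On the same event, failure implies $|M_k|\ge Au/2$ for some $k$. Now
\[
|M_k|^2=2\sum_{i<k}M_i\cdot\Delta_i+\sum_{i<k}|\Delta_i|^2,
\]
and the last sum is at most $A_1u^2$. So the martingale $\sum M_i\cdot\Delta_i$ must reach $A^2u^2/10$.

Its increments are conditionally Gaussian. Write $\|y\|_k=\sup_{z\in\mathcal E_k}y\cdot z$, so that $\|y\|_k\le\sqrt\lambda|y|$. The increment with index $0$ vanishes. For $k\ge1$ we have $\widehat T_k\subset12\mathcal E_{k-1}$. By Lemma \ref{cut}, the conditional variance of $M_k\cdot\Delta_k$ is at most $C(\|M_k\|_k^2+\|M_k\|_{k-1}^2)$. By \eqref{thin} and \eqref{osc},
\[
\|M_k\|_k\le2Au\lambda^{-1/2}+6\lambda|\zeta_k|,\qquad
\|M_k\|_{k-1}\le\|M_{k-1}\|_{k-1}+\sqrt\lambda\,|\Delta_{k-1}| .
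\]
On the event \eqref{quad}, the conditional variances thus sum to at most
\[
C(A^2N^2+\lambda^2A_1N)\le CA^2N^2,
\]
because $\lambda^2=p\le N$.

A martingale with conditionally Gaussian increments reaches $t$ with total conditional variance at most $\sigma^2$ with probability at most $e^{-t^2/2\sigma^2}$. Here this bound is $\exp(-cA^2u^4/N^2)=e^{-cA^2p}\le e^{-p}$ for large $A$. Adding $e^{-N}\le e^{-p}$ gives the first estimate.
\end{proof}

\subsection{Proof of Theorem \ref{block}}

(i) \emph{Successive runs.} Cut $Q$ along a diagonal. On each half $T$ use the field $\frac12(\varrho_T-\varrho_Q)(x-z)$, where $z$ is the vertex at the right angle.

For $j=1,\dots,J$, take the triangles which failed in run $j-1$, or both halves if $j=1$. Subdivide each of them once into $E_j^\circ$-fat triangles, by Lemma \ref{cut}. In each of those, perform a run with $E_j$.

Let $\overline W$ equal $\varrho_T$ on each triangle $T$ of the final partition. Let $\widetilde F$ be the sum of all the fields. Then $\dv\widetilde F=\overline W-\varrho_Q1_Q$.

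The subdivision before run $j$ contributes $ga+g'b$ at a given point, with $a,b\in C(E_{j-1}+E_j)/\sqrt N$. Here $E_0:=E_1$, and we have used $E_1\supset B_{\sqrt N}$. The diagonal cut is of the same form with $j=1$.

Call $x$ \emph{exceptional} if one of these coefficients $g,g'$ exceeds $2\sqrt N$ in modulus, or if the field of some run $j$ at $x$ is outside $CE_j$. This has probability at most $CNe^{-N}$. At all other points we distribute the contributions among the ellipses. We obtain
\[
\widetilde F=\widetilde F_1+\dots+\widetilde F_J+\widetilde F_*,\qquad \widetilde F_j\in CE_j,
\]
where $\widetilde F_*$ is $\widetilde F$ restricted to the exceptional points. Moreover, $\widetilde F_j(x)=0$ unless $x$ takes part in run $j$, which has probability at most $2e^{-p_{j-1}}$.

At most $CN^2$ Gaussian increments, each of $L^2$ norm at most $CN^2$, make up $\widetilde F(x)$. By the Cauchy--Schwarz inequality, $\E|\widetilde F_*(x)|\le CN^5e^{-N/2}\le L^{-50}$. Since $p_J=N$, the final triangle $T(x)$ is finished except with probability $2e^{-N}$. In that case $\diam T(x)\le CN^22^{-N}|Q|^{1/2}\le L^{-50}$.

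\smallskip
(ii) \emph{Averaging.} Let $\mathcal G$ be generated by the masses $W(Q_i)$, and let $\eta$ be a standard mollifier supported in $B_\ell$. Put
\[
F_j=\eta*\E[\widetilde F_j\mid\mathcal G],\qquad1\le j\le J .
\]
By convexity of $E_j$ and Jensen's inequality, these fields satisfy assertions (iii) and (iv) of the theorem. With $\xi_W=\sum_i(\varrho_{Q_i}-\varrho_Q)1_{Q_i}$ we have
\[
\sum_{j\ge1}\dv F_j=\eta*\xi_W-e_1,\qquad
e_1=\E\big[\eta*(W-\overline W)+\dv(\eta*\widetilde F_*)\mid\mathcal G\big].
\]

Let $\phi$ be bounded by one and $1$-Lipschitz. Given the final partition and its masses, $(W-\overline W)(\phi)$ is centered, with variance at most $C\int_Q(1\wedge\diam T(y))^2dy$. Apply this to translates of $\partial_1\partial_2\eta$. Then use $\|u\|_\infty\le\|\partial_1\partial_2u\|_1$ for $u=\eta*(W-\overline W)$, which is supported in $2Q$. Together with the bound on $\widetilde F_*$, this gives $\E\|e_1\|_\infty\le L^{-10}$.

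\smallskip
(iii) \emph{Return to the point process.} There are $k\asymp L^{0.2}$ squares $Q_i$. By the $L^1$ Berry--Esseen theorem \cite{Es}, a Poisson variable with mean $L^2$ is at bounded $1$-Wasserstein distance from the Gaussian variable with the same mean and variance. So there are independent Poisson variables $Z_i'$ with mean $L^2$ and
\[
\E|Z_i'-L^2-W(Q_i)|\le C .
\]

Put $Z'=\sum_iZ_i'$, and let $Z$ be the prescribed value of $\mu(Q)$. Realize the $Z_i'$ as the occupation numbers of the first $Z'$ terms of an i.i.d.\ uniform sequence in $\{1,\dots,k\}$ which is independent of $Z'$. The occupation numbers of the first $Z$ terms have the conditional law of the $\mu(Q_i)$. We take them as these counts.

Given $Z'$, the two vectors differ by a multinomial vector with $|Z-Z'|$ trials. Regularity of $Q$ gives $\E|Z-Z'|\le CL^{1.21}$. Therefore
\[
\E\|\xi-\xi_W\|_\infty\le L^{-2}\Big(\sqrt{k\,\E|Z-Z'|}+Ck\Big)\le CL^{-1.29}.
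\]

Put $e=\eta*(\xi-\xi_W)+e_1$. This function has integral zero and is supported in $2Q$, and
\[
\xi-\sum_{j\ge1}\dv F_j=(\xi-\eta*\xi)+e .
\]
Let $\mathcal A$ be the event that $\|e\|_\infty\le L^{-1.2}$ and all $Q_i$ are regular. By the inequalities of Markov and Bernstein, its probability is at least $1-L^{-0.05}$ for large $m$.

On $\mathcal A$ we have $\|\xi\|_\infty\le2L^{-0.9}$. The function $\xi-\eta*\xi$ is the divergence of
\[
x\mapsto\int\!\!\int_0^1z\,\xi(x-tz)\,dt\,\eta(z)\,dz,
\]
which is bounded by $\ell\|\xi\|_\infty\le2L^{-0.1}$. Integrating in one coordinate and then in the other, we write $e$ as the divergence of a field supported in $2Q$ and bounded by $CL^{1.1}\|e\|_\infty\le CL^{-0.1}$.

Let $F_0$ be the sum of these two fields, and set all fields to zero off $\mathcal A$. Assertions (i) and (ii) follow, and (iii) and (iv) are preserved. \qed

\end{document}
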